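# Sharp sparsity thresholds for decorrelated forward regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decorrelated forward regression (DF) runs forward selection after multiplying the data by $(XX^\top/p+\lambda I)^{-1/2}$. We ask how many active predictors it can collect in a linear model before it admits inactive ones.

For independent Gaussian predictors, no noise, $\lambda=0$ and $\log p=o(n)$, the sharp threshold for the worst fixed signal is
$$\min\Big\{\frac{np}{2(p-n)\log p},\ p\sqrt{\frac{\pi}{\log p}}\Big\},$$
outside the window $p-n\asymp p/\sqrt{\log p}$. With Gaussian noise and diverging sparsity $p^{o(1)}$, the ridge degrees of freedom replace $n$ at a value of $\lambda$ that we show to be optimal.

A third threshold covers arbitrary full-rank designs with $p/n\to1$, $\lambda=0$ and negligible noise. Let the coefficients be i.i.d. and symmetric, with nonzero magnitudes following a smooth, light-tailed law $H$. The false selection proportion vanishes on every design if the active fraction is below $1/\sup_t\{1-H(t)+tH'(t)\}$. Above this value it stays positive on some design. For Gaussian coefficients the threshold is one.

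## 1 Introduction

### 1.1 Problem formulation

Consider the model
$$Y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times p},\quad p>n,\tag{1}$$
where $\beta$ has support $S$ of size $s$. Jiang, Ma and Wang (2024) proposed running forward regression (FR) on $(\Psi Y,\Psi X)$, with $\Psi=(XX^\top/p+\lambda I)^{-1/2}$. Let $\hat S_k$ be the first $k$ variables selected, and let $k_0$ be the first $k$ with $S\subseteq\hat S_k$. They bound $k_0$ under conditions that require $s\log p=o(\sqrt n)$.

Two extreme cases suggest that the truth depends on $p-n$. If $p=n$, $\lambda=0$ and $\varepsilon=0$, the columns of $\Psi X$ are orthogonal, so $k_0=s$ for every $\beta$. If $p\gg n$ and $X$ has i.i.d. entries, $\Psi$ is nearly scalar and DF is essentially FR. What happens in between? In particular, does the perfect behavior at $p=n$ survive the loss of one equation?

### 1.2 Main results and contributions

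Contributions (i)–(iii) concern independent Gaussian predictors, which may share any dependence across observations.

(i) For $s\to\infty$ and a regular class of decorrelation matrices, we find the constant at which $P(k_0=s)$ passes from one to zero (Theorem 1). A side condition is needed when there is noise. Without noise, exact decorrelation acts as if $n$ had been raised to $np/(p-n)$.

(ii) Suppose the noise is white Gaussian with variance $\sigma^2$, the signal size is $b$, and $s=o(p/\sqrt{\log p})$. Then the best matrix in this class is the DF matrix with $\lambda=\sigma^2/(sb^2)$ (Corollary 1).

(iii) The gain has a ceiling. For $\lambda=0$, no noise and $1\le p-n=o(p/\sqrt{\log p})$, the threshold is $p\sqrt{\pi/\log p}$ (Theorem 2). One missing equation is enough to produce it.

(iv) Allowing a vanishing proportion of false selections permits linear sparsity. For $p/n\to1$, $\lambda=0$, negligible noise and i.i.d. symmetric coefficients with a smooth, light-tailed law, we find the exact active fraction that DF tolerates on all designs (Theorem 3). No condition is placed on the correlation between predictors.

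### 1.3 Related literature

FR was studied as a screening method by Wang (2009). The matrix $\Psi$ also underlies the Puffer transformation (Jia and Rohe, 2015) and HOLP screening (Wang and Leng, 2016). Nouraie and Muller (2026) compare such transformations. Preconditioned greedy methods have been analyzed through coherence (Schnass and Vandergheynst, 2008; Sasmal et al., 2016), which does not give sharp constants for random designs.

The closest sharp constant is due to Fletcher and Rangan (2012). They show that $2s\log(p-s)$ Gaussian observations suffice for orthogonal matching pursuit at high signal-to-noise ratio. This matches the Lasso threshold of Wainwright (2009). Without noise, Theorem 1 multiplies the admissible sparsity by $p/(p-n)$ and supplies a converse. Its comparison with a path restricted to $S$ comes from Tropp and Gilbert (2007). The optimal value in Corollary 1 corresponds to the error of the optimal linear step in orthogonal AMP (Ma and Ping, 2017).

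At linear sparsity, the ordinary forward and Lasso paths admit false variables early (Su, Bogdan and Candès, 2017; Su, 2018). Restricted isometry arguments give recovery in a constant multiple of $s$ steps, but only for small active fractions (Zhang, 2011; Cohen, Dahmen and DeVore, 2017). We know of no earlier sharp threshold for a decorrelated forward path.

Proposition 1 combines two known devices: the mean-shift form of case deletion (Cook and Weisberg, 1982) and the passage between error correction and sparse recovery (Candès and Tao, 2005). It links DF to sequential outlier rejection (Rosner, 1983). The stability condition behind Theorem 3 appears as a contraction condition for the iterated Huber-skip estimator in Johansen and Nielsen (2013). There the dimension is fixed and rejected observations may return. Here deletions are permanent and the dimension may grow.

### 1.4 Organization and notation

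Section 2 states the results, Section 3 gives examples, and Section 4 lists limitations. Proofs are in the Supplementary material.

We write $\|\cdot\|$ for the Euclidean or operator norm, $X^+$ for the pseudoinverse, and $d=p-n$. A signal is *flat* if its nonzero entries have equal magnitude. Paths are continued for $p$ steps, with ties broken by index. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

## 2 Methodology

Exact decorrelation exchanges the roles of variables and observations. Let the columns of $Z\in\mathbb R^{p\times d}$ span $\ker X$, and denote its rows by $z_j^\top$.

**Proposition 1.** *Let $X$ have rank $n$, let $\lambda=0$, and let $X\alpha=Y$. For every index set $D$,*
$$\min_\gamma\|\Psi(Y-X_D\gamma)\|^2=p\min_{\theta\in\mathbb R^d}\sum_{j\notin D}(\alpha_j-z_j^\top\theta)^2 .$$

Call the regression of $\alpha$ on $Z$ the *dual regression*. Deleting an observation with residual $r_j$ and leverage $h_j<1$ lowers its residual sum of squares by $r_j^2/(1-h_j)$. Thus DF repeatedly rejects the dual observation with the largest studentized residual. Without noise we may take $\alpha=\beta$, and the active predictors are the outliers.

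### 2.1 DF regression with a general matrix

Let $\Psi$ now be any invertible matrix determined by $XX^\top$. Put
$$M=X^\top\Psi^\top\Psi X,\qquad w=X^\top\Psi^\top\Psi\varepsilon,$$
and scale $\Psi$ so that $\operatorname{tr}M=p$. Scaling does not change the path. For a signal size $b>0$, define
$$\iota=\frac{\|M-I\|_F^2}{p^2},\quad \zeta=\frac{\|M-I\|}{p},\quad \nu=\frac{\|w\|^2}{p},\quad \Lambda=2\log p\,\Big(s\iota+\frac{\nu}{b^2}\Big).$$
Here $\iota$ measures the sample correlation left after decorrelation, and $\nu$ measures the noise.

### 2.2 Asymptotics of DF selection

We use the following conditions.

- **(A1)** $X=\Gamma W$, where $\Gamma$ is any deterministic invertible $n\times n$ matrix and $W$ has i.i.d. $N(0,1)$ entries, independent of $\varepsilon$.
- **(A2)** $s\to\infty$, $s=o(p)$, $\zeta^2s\log p\,(s+\log p)\to0$, and $\Lambda\to\Lambda_0$ for a finite constant $\Lambda_0$.
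- **(A3)** For some $c>0$, w.h.p. $\sqrt{2\nu}\,(\sqrt{\log p}+\sqrt{\log s})\le(1-c)b$.
- **(A4)** The $\beta_j$ are i.i.d., symmetric and independent of $X$, with $P(\beta_j\ne0)=\eta\in(0,1)$. Given $\beta_j\neq0$, $|\beta_j|$ has distribution function $H$ and a $C^1$ density $h$ on $(0,\infty)$ with $|h'(t)|\le C(1+t)^{-5}$. Both $\eta$ and $H$ are fixed.

Condition (A2) prevents a few eigenvalues from dominating $M-I$. Condition (A3) protects the last few active variables. It holds automatically if $\varepsilon=0$, or if $\Lambda_0<1$ and $\log s=o(\log p)$.

**Theorem 1.** *Assume (A1) and (A2), and let $\beta$ be deterministic.*

*(i) If $\Lambda_0<1$, $\min_{j\in S}|\beta_j|\ge b$ and (A3) holds, then $P(k_0=s)\to1$.*

*(ii) If $\Lambda_0>1$ and $|\beta_j|=b$ on $S$, then $P(k_0=s)\to0$.*

For $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma\ge0$, put $K=XX^\top$ and
$$\lambda_*=\frac{\sigma^2}{sb^2},\qquad \mathrm{df}=\operatorname{tr}\{K(K+p\lambda_*I)^{-1}\},\qquad \Lambda_*=2s\log p\,\Big(\frac1{\mathrm{df}}-\frac1p\Big).$$

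**Corollary 1.** *Assume (A1) with this noise, $s\to\infty$, $s=o(p/\sqrt{\log p})$ and $\Lambda_*\to\Lambda_0<\infty$. Then DF with $\lambda=\lambda_*$ satisfies (A2) with limit $\Lambda_0$. No matrix $\Psi$ satisfying (A2) has a smaller limit.*

The restriction on $s$ cannot be removed.

**Theorem 2.** *Assume (A1), $\varepsilon=0$, $\lambda=0$, $1\le d=o(p/\sqrt{\log p})$ and $s\sqrt{\log p}/p\to\kappa\in(0,\infty)$. Let $\beta$ be deterministic.*

*(i) If $\kappa<\sqrt\pi$, then $P(k_0=s)\to1$.*

*(ii) If $\kappa>\sqrt\pi$ and $\beta$ is flat, then $P(k_0=s)\to0$.*

**Remark 1.** Without noise, $\mathrm{df}=n$. These results therefore give the first formula of the abstract whenever $\log p=o(n)$ and $d\sqrt{\log p}/p$ tends to $0$ or $\infty$. Every fixed signal is selected without error at any constant multiple of the threshold below one. Flat signals fail at any constant multiple above one.

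**Remark 2.** The ceiling is caused by iteration. Suppose $d=o(p/\log p)$ and $\beta$ is flat with magnitude $b$. By rotation invariance, the projection of $\beta$ on $\ker X$ has maximum entry $O_P(b\sqrt{d\log p/p})$. So HOLP, which ranks $|X^+Y|$ once, makes no error at any sparsity. In DF, each deletion pushes the dual fit further in the direction in which it already leans.

To state the result for linear sparsity, define
$$\eta_*=\frac1{\sup_{t>0}\{1-H(t)+t\,h(t)\}}\in(0,1].$$

**Theorem 3.** *Assume (A4), $\lambda=0$ and $1\le d=o(p)$.*

*(i) Let $\eta<\eta_*$. For every sequence of rank-$n$ designs, and any noise with $\|X^+\varepsilon\|^2=o_P(p)$, we have $|\hat S_s\setminus S|/s\to0$.*

*(ii) If moreover (A1) holds and $\varepsilon=0$, then $k_0/s\to1$.*

*(iii) Let $\eta>\eta_*$. There are $c>0$ and deterministic rank-$n$ designs with $p=n+1$ for which, with $\varepsilon=0$, w.h.p. $|\hat S_s\setminus S|\ge cs$.*

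## 3 Examples

These examples are evaluations of the formulas above, not simulations.

**Example 1 (independent observations).** Let $\Gamma=I$ and $\varepsilon=0$. Ordinary FR has $\iota\sim1/n$ and $\zeta=O_P(1/n)$, so its threshold is $s=n/(2\log p)$. DF handles twice as many active predictors when $p=2n$, and eleven times as many when $p=1.1n$.

**Example 2 (unit-root predictors).** Let the columns of $X$ be independent standard Gaussian random walks, and let $\sigma>0$. Suppose $n=o(p)$, $s\to\infty$, $\log s=o(\log p)$ and $s\log p=o(n)$.

Then $K/p=(1+o(1))\Gamma\Gamma^\top$ in the Loewner order. The eigenvalues of $(\Gamma\Gamma^\top)^{-1}$ are $4\sin^2\{(2i-1)\pi/(4n+2)\}$, so $\mathrm{df}\sim n/\sqrt{1+4\lambda_*}$ whenever this diverges. The critical signal size for DF with $\lambda=\lambda_*$ is
$$b=4\sigma\sqrt s\,\log p/n .$$
The procedure does not need to know $\Gamma$.

**Example 3 (coefficient laws).** If $h$ is nonincreasing, as for Gaussian or Laplace coefficients, then $th\le H$ and $\eta_*=1$. For $h(t)=te^{-t}$ we get $\eta_*=e/3$. For Rayleigh magnitudes we get $\eta_*=\sqrt e/2$.

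## 4 Discussion

Decorrelation helps forward selection even when the predictors are independent, because it removes sample correlation. Near $p=n$, the limiting factor becomes the stability of repeated refitting.

Several cases remain open. We do not determine the constant in the window $d\asymp p/\sqrt{\log p}$. Theorems 1 and 2 concern error-free selection, so a longer path may still screen successfully above their thresholds. Theorem 3(iii) proves sharpness over all designs, and we have not proved it for the Gaussian design. Correlated predictors are covered only by Theorem 3, and nonlinear links are not treated.

## Supplementary material: proofs

Throughout, inequalities hold w.h.p., and $o(\cdot)$ terms are uniform over the steps considered. We use three standard facts (Vershynin, 2018).

**(T1)** If $g\in\mathbb R^m$ has a uniformly distributed direction, then $\|g\|_\infty=(1+o(1))\|g\|\sqrt{2\log m/m}$. Also $\|g\|_\infty\le3\|g\|\sqrt{\log m/m}$ with probability at least $1-2m^{-3}$.

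**(T2)** Let $u$ be uniform on the unit sphere of $\mathbb R^p$, let $B$ be symmetric, and let $1\le t\le cp$. With probability at least $1-Ce^{-t}$,
$$|u^\top Bu-\operatorname{tr}B/p|\le C(\|B\|_F\sqrt t+\|B\|t)/p .$$
This is the Hanson–Wright inequality applied to the traceless part of $B$.

**(T3)** For $m$ independent observations and a class of sets of VC dimension $v$, empirical frequencies are uniformly within $O_P(\sqrt{v/m})$ of their expectations.

### S.1 Proof of Proposition 1

For every $v\in\mathbb R^p$,
$$\|\Psi Xv\|^2=p\,v^\top X^\top(XX^\top)^{-1}Xv=p\min_\theta\|v-Z\theta\|^2.$$
Take $v=\alpha-\gamma$ with $\gamma$ supported on $D$, and minimize over $\gamma$. ∎

After $k$ dual deletions, let $\theta_k$, $G_k$ and $\mathrm{RSS}_k$ denote the fit, the Gram matrix and the residual sum of squares. Put $\tau_k^2=\mathrm{RSS}_k-\mathrm{RSS}_{k+1}$. Then $\tau_k\ge|r_j|$ for every candidate $j$. For $l\ge k$ with $G_l$ invertible, the normal equations give
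$$\theta_k-\theta_l=G_l^{-1}\sum_{j\text{ deleted between }k\text{ and }l}r_jz_j,\tag{2}$$
where the residuals are those of step $k$.

### S.2 Proof of Theorem 1

Take $b=1$ and condition on $(XX^\top,\varepsilon)$. Then $(M,w)$ has the same law as $(O^\top MO,O^\top w)$ for every orthogonal $O$. Put $N=M-I$, $\Lambda_1=2s\iota\log p$ and $\Lambda_2=2\nu\log p$. By (A2), $\Lambda_1$ and $\Lambda_2$ are bounded, and $s\zeta^2=o(1/(s\log p))$.

**Step 1: concentration.** Apply (T2) on a net of the unit vectors supported on $T=S\cup\{j\}$, with $t=C(s+\log p)$. This gives
$$\max_j\|N_{TT}\|\le C\{\sqrt{\iota(s+\log p)}+\zeta(s+\log p)\}=o(1).\tag{3}$$
Taking $t=Cs$, with $B=N$ and $B=N^2$, gives
$$\|N_{SS}\|^2=O\Big(\frac1{\log p}\Big),\qquad \|(N^2)_{SS}/p-\iota I\|\le C(\zeta\sqrt{s\iota}+s\zeta^2)=o\Big(\frac1{s\log p}\Big).$$
The vectors $w$ and $Nw$ have uniform directions. Hence $\|w_S\|^2=(1+o(1))s\nu$ and $\|(Nw)_S\|^2=O_P(sp^2\zeta^2\nu)$.

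Now expand $\|N_{\cdot S}v+w\|^2$ and remove the rows in $S$, which are negligible since $s=o(p)$. Uniformly in $v\in\mathbb R^S$,
$$\frac{2\log p}{p}\|N_{S^cS}v+w_{S^c}\|^2=\Lambda_1\frac{\|v\|^2}s+\Lambda_2+o\Big(\frac{\|v\|^2}s+1\Big),\qquad \frac{\log p}{p}\|N_{S^cS}v\|^2\le C\frac{\|v\|^2}s.\tag{4}$$

**Step 2: the restricted path.** Run the algorithm with candidates restricted to $S$. After $k$ steps, let $A_k\subseteq S$ be the unselected set and $\hat\beta_k$ the fit. Call the square root of a variable's gain its *score*, and let $\tau_k$ be the winning score. We have $k_0=s$ exactly when no inactive variable would win at any $k<s$.

By (3), each score is $1+o(1)$ times the absolute inner product of the column with the residual. Put
$$\xi=M_{SS}^{-1}w_S,\quad \tilde\beta=\beta_S+\xi,\quad u_k=\tilde\beta-\hat\beta_k,\quad e_k=\|\tilde\beta_{A_k}\|.$$
The vector $\xi$ has a uniform direction in $\mathbb R^S$. So $\|\xi\|^2=o(s)$ and $\|\xi\|_\infty\le(1+o(1))\sqrt{2\nu\log s}$.

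The inner products with the residual are $M_{SS}u_k$ on $S$, and
$$g_k=N_{S^cS}(u_k-\xi)+w_{S^c}$$
on $S^c$. The first vector vanishes off $A_k$, and $u_k=\tilde\beta$ on $A_k$. By (3), both $u_k$ and $M_{SS}u_k$ are within $o(e_k)$ of $\tilde\beta_{A_k}$, extended by zeros. Therefore, for $l\ge k$,
$$e_k\le(1+o(1))\sqrt{|A_k|}\,\tau_k,\qquad \|u_k-u_l\|\le\{\sqrt{l-k}+o(\sqrt s)\}\tau_k.\tag{5}$$

Rotating the coordinates in $S^c$ leaves the restricted path unchanged. So (T1) applies to $g_k$ and $g_k-g_l$, conditionally on that path.

**Step 3: proof of (i).** Fix a small $\delta>0$. Take a grid of steps with spacing at most $\lceil\delta s\rceil$, containing $s$ and having $O(1/\delta)$ points. At grid points, (T1) and (4) give
$$\|g_l\|_\infty^2=\Lambda_1e_l^2/s+\Lambda_2+o(e_l^2/s+1).\tag{6}$$

For any $k<s$, let $l\ge k$ be the next grid point. The second part of (T1), with (4) and (5), gives $\|g_k-g_l\|_\infty\le C\sqrt\delta\,\tau_k$ for all $k$ at once. Since $e_l\le e_k$,
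$$\|g_k\|_\infty\le\{\Lambda_1\tau_k^2|A_k|/s+\Lambda_2\}^{1/2}+C\sqrt\delta\,\tau_k+o(\tau_k+1).$$

If $|A_k|\ge\delta s$, then $e_k\ge\sqrt{|A_k|}-\|\xi\|$, so $\tau_k\ge1-o(1)$. The right side is then at most $(\sqrt{\Lambda_0}+C\sqrt\delta+o(1))\tau_k$.

If $|A_k|<\delta s$, then (5) and (A3) give
$$\tau_k\ge1-\|\xi\|_\infty-o(1)\ge\sqrt{\Lambda_2}+c-o(1).$$
As $\Lambda_2\le1$, the right side is at most $\{(1+c)^{-1}+C\sqrt\delta+o(1)\}\tau_k$.

For small $\delta$, the inactive variables lose in both cases.

**Step 4: proof of (ii).** Let $m=\lceil\delta s\rceil$, $D=S\setminus A_m$ and $a=M_{SS}\tilde\beta$. Since $\|a-\beta_S\|=o(\sqrt s)$,
$$\sum_{k<m}\tau_k^2=a_D^\top M_{DD}^{-1}a_D=(1+o(1))m.$$
So the step $k<m$ with the smallest winning score has $\tau_k\le1+o(1)$. This step is determined by the restricted path, so (6) holds there. It gives $\|g_k\|_\infty^2\ge(1-\delta)\Lambda_0-o(1)$. For small $\delta$, an inactive variable wins. ∎

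### S.3 Proof of Corollary 1

Let $\Omega=\Psi^\top\Psi$ and $K_*=K+p\lambda_*I$. Then
$$E(\Lambda\mid X)=2s\log p\,\{p^{-2}\operatorname{tr}(\Omega K\Omega K_*)-1/p\}.$$
By Cauchy–Schwarz,
$$p^2=\langle K^{1/2}\Omega K_*^{1/2},K^{1/2}K_*^{-1/2}\rangle^2\le\operatorname{tr}(\Omega K\Omega K_*)\,\mathrm{df}.$$
Hence $E(\Lambda\mid X)\ge\Lambda_*$, with equality when $\Omega\propto K_*^{-1}$.

Given $X$, $\Lambda$ is a nonnegative constant plus a nonnegative Gaussian quadratic form. So $E(\Lambda^2\mid X)\le3E(\Lambda\mid X)^2$. The Paley–Zygmund inequality gives $P(\Lambda\ge a\Lambda_*\mid X)\ge(1-a)^2/3$ for $0<a<1$. This rules out a smaller limit.

Now take $\Omega\propto K_*^{-1}$. The eigenvalues of $M$ lie in $[0,p/\mathrm{df}]$, so
$$\zeta\le1/\mathrm{df}=1/p+O(1/(s\log p)).$$
Under the assumptions on $s$, this gives $s\log p\,(s+\log p)/\mathrm{df}^2\to0$, and hence the condition on $\zeta$.

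Let $t_i\in(0,1]$ be the eigenvalues of $KK_*^{-1}$. With independent $\chi^2_1$ variables $\chi_i$,
$$\Lambda_2=\frac{2s\log p}{\mathrm{df}^2}\sum_it_i(1-t_i)\chi_i .$$
Its conditional variance is at most $C\Lambda_*s\log p/\mathrm{df}^2\to0$. Thus $\Lambda\to\Lambda_0$. ∎

### S.4 Proof of Theorem 2

The kernel of $X$ is uniformly distributed, so we may take the $z_j$ to be i.i.d. $N(0,I_d)$. By symmetry we may also assume $\beta_j>0$ on $S$.

Restrict deletions to $S$, and let $A_k\subseteq S$ be the undeleted set. This path depends only on $Z_S$ and $G^\circ=Z_{S^c}^\top Z_{S^c}$, where subscripts on $Z$ select rows. So (T1) applies conditionally to $Z_{S^c}\theta$, for any $\theta$ determined by the path.

Since $d=o(s)$ and $s=o(p)$, the matrices $G^\circ$ and $G_k$ are all $(1+o(1))pI$. All leverages are $o(1)$, and $\|Z_S\|\le2\sqrt s$. By (T3), the empirical law of $(z_j^\top u)_{j\in S}$ tends to $N(0,1)$, uniformly over unit vectors $u$. Its second moment is bounded, so
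$$\sum_{j\in S}(z_j^\top u)_+=s\{(2\pi)^{-1/2}+o(1)\}.$$

**Proof of (i).** The normal equation is $G^\circ\theta_k=\sum_{j\in A_k}r_jz_j$. It shows that $\tau_k>0$ for $k<s$.

If $\theta_k\ne0$, put $t_j=z_j^\top\theta_k/\|\theta_k\|$. When $t_j<0$ we have $r_j=\beta_j-\|\theta_k\|t_j>0$. So $r_jt_j\le\tau_k(t_j)_+$ for all $j\in A_k$, and the normal equation gives
$$\sqrt{2\log p}\,\|\theta_k\|\le\{\kappa/\sqrt\pi+o(1)\}\tau_k.$$

Use the grid of Section S.2. For the next grid point $l$, formula (2) gives $\|\theta_k-\theta_l\|\le C\sqrt\delta\,\tau_ks/p$. Apply the first part of (T1) at grid points and the second part to the increments:
$$\|Z_{S^c}\theta_k\|_\infty\le\{\kappa/\sqrt\pi+C\sqrt\delta+o(1)\}\tau_k .$$
For small $\delta$, no inactive variable wins.

**Proof of (ii).** Take $\beta_j=1$ on $S$, and put
$$E_k=\theta_k^\top G_k\theta_k=|A_k|-\mathrm{RSS}_k,\qquad y_k=\sqrt{pE_k}=(1+o(1))p\|\theta_k\|.$$
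Then $E_{k+1}-E_k=\tau_k^2-1$ and $E_k=O(s^2/p)=o(s)$. Also $y_0=(1+o(1))\|\sum_Sz_j\|\to\infty$.

Let $-q_k$ be the $(k+1)$th smallest $t_j$ over $S$. One of the $k+1$ smallest is undeleted, so $\tau_k\ge1+q_k\|\theta_k\|$. For $k\le(\frac12-\delta)s$ we have $q_k>0$, so $y_k$ increases.

If also $k\ge\delta s$, then $q_k=q(k/s)+o(1)$, where $q(x)$ is the upper $x$-quantile of $N(0,1)$. Hence $y_{k+1}^2\ge y_k^2+2y_k\{q(k/s)-o(1)\}$. Because $y_k\ge y_0\to\infty$,
$$y_{k+1}\ge y_k+q(k/s)-o(1).$$

Consequently, for $(\frac12-2\delta)s\le k\le(\frac12-\delta)s$,
$$\sqrt{2\log p}\,\|\theta_k\|\ge\sqrt2\,\kappa\int_\delta^{1/2-2\delta}q(x)\,dx-o(1).$$
As $\delta\downarrow0$, the leading term tends to $\kappa/\sqrt\pi>1$.

Over the same range, $\sum(\tau_k^2-1)=o(s)$. So the smallest $\tau_k$ in this range is at most $1+o(1)$. At that step, (T1) shows that an inactive variable wins. ∎

### S.5 Proof of Theorem 3

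Let $e$ have the law of $\beta_1$. Put $F(t)=P(|e|\le t)=1-\eta+\eta H(t)$ and $f=\eta h$. Then
$$\inf_{t>0}\{F(t)-tf(t)\}=1-\eta/\eta_*=:\gamma .$$

**Lemma 1.** *Suppose $\gamma>0$. For all $a\in\mathbb R$ and $t>0$,*
$$E\min\{(e-a)^2,t^2\}-E\min\{e^2,t^2\}\ge\gamma\min(a^2,t^2),\tag{7}$$
$$P(|e-a|\le t)-F(t)\le Ct^{-5}\min(a^2,t^2).\tag{8}$$

*Proof.* By symmetry, take $a>0$. Remove mass $\gamma\le1-\eta$ from the atom at zero. This mass contributes exactly the right side of (7), so it suffices to show that the remaining measure $\mu$ contributes a nonnegative amount.

Let $Q(t)=\mu[-t,t]=F(t)-\gamma$. Since $tQ'\le Q$, the ratio $Q(t)/t$ is nonincreasing. In particular, $Q$ is subadditive.

If $a\ge t$, then for $0<u<t$,
$$\mu[a-u,a+u]=\tfrac12\{Q(a+u)-Q(a-u)\}\le\tfrac12Q(2u)\le Q(u).$$
Integrating against $2u\,du$ proves the claim.

If $a<t$, then
$$\frac{\partial}{\partial a}\int\min\{(x-a)^2,t^2\}\,d\mu(x)=\int_{t-a}^{t+a}Q(u)\,du-t\{Q(t+a)-Q(t-a)\}.$$
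Put $\psi=Q(t+a)/(t+a)$, so that $Q(u)\ge\psi u$ for $u\le t+a$. The integral is at least $2at\psi$, and the subtracted term is at most $2at\psi$. This proves (7).

For (8), first let $a\le t/2$. The left side is then $\frac12\{F(t+a)+F(t-a)\}-F(t)\le Ca^2t^{-5}$. If $a>t/2$, it is at most $1-F(t)\le Ct^{-3}$. ∎

**Proof of (i).** Condition on $X$, and first let $\varepsilon=0$, so that $\alpha=\beta$. The slabs $\{(z,x):|x-z^\top\theta|\le t\}$ have VC dimension $O(d)=o(p)$, so (T3) applies to them. Integrating over the width extends this to truncated squared losses with bounded $t$.

Define
$$J(t)=\frac1p\min_{0\le k\le p}\{\mathrm{RSS}_k+kt^2\},\qquad \ell(t)=E\min(e^2,t^2).$$
Let $k(t)$ be a minimizer, and put
$$\Delta(t)=\frac1p\sum_{j=1}^p\min\{(z_j^\top\theta_{k(t)})^2,t^2\}.$$

At step $k(t)$, every undeleted residual is at most $t$ in absolute value, since otherwise the next step would lower the criterion. Also $pJ(t)\ge\sum_{j=1}^p\min(r_j^2,t^2)$. So Lemma 1 gives, uniformly on any fixed interval $[t_1,T]\subset(0,\infty)$,
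$$J(t)-\ell(t)\ge\gamma\Delta(t)-o(1),\qquad 1-k(t)/p\le F(t)+Ct^{-5}\Delta(t)+o(1).\tag{9}$$

Almost everywhere, $J'=2tk(t)/p$ and $\ell'=2t(1-F)$. Hence $U=J-\ell$ satisfies
$$-U'(t)\le C\gamma^{-1}t^{-4}U(t)+o(1),\qquad U(T)\le Ee^2-\ell(T)+o(1).$$
By Gronwall's inequality,
$$U(t_1)\le\exp(C\gamma^{-1}t_1^{-3})\{Ee^2-\ell(T)\}+o(1).$$

Let $T\to\infty$ after $p\to\infty$. Together with (9), this shows that $\Delta(t)\to0$ and $J(t)\to\ell(t)$ for every $t>0$. Since $J$ is concave in $t^2$, its slopes converge as well, so $k(t)/p\to1-F(t)$.

Every index undeleted at step $k(t)$ has $|\beta_j|\le t+|z_j^\top\theta_{k(t)}|$. Since $\Delta(t)\to0$, all but $o(p)$ of the indices with $|\beta_j|>t$ have been selected by then. Moreover $k(t)\le s+o(p)$. Letting $t\downarrow0$ gives $|S\setminus\hat S_s|=o(p)$, which is the claim.

With noise, take $\alpha=\beta+X^+\varepsilon$. All but $o(p)$ entries move by $o(1)$, and $\|\alpha\|^2/p\to Ee^2$. Applying (8) at $t+o(1)$ shows that (9) still holds, and so does the bound on $U(T)$. ∎

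**Proof of (ii).** We use the following case of the main theorem of Cohen, Dahmen and DeVore (2017). There are constants $C_0$ and $\delta_0$ with this property. Suppose a dictionary of unit vectors has restricted isometry constant at most $\delta_0$ of order $(C_0+1)m$. Then orthogonal matching pursuit with weakness parameter $1/2$ fits every $m$-sparse target exactly within $C_0m$ steps.

Take the $z_j$ Gaussian, and let $A$ be the set of all indices undeleted after $s$ steps. Then $|A|\ge cp$, and $m=|S\cap A|=o(p)$ by (i). Let $P_A$ be the projection on the column space of $Z_A$. The rest of the path is FR on the columns of $I-P_A$, with target $(I-P_A)\beta_A$.

Applying (T3) to thin slabs gives $\lambda_{\min}(Z_A^\top Z_A)\ge c'p$. A union bound gives $\|Z_T\|^2=o(p)$, uniformly over $|T|\le(C_0+1)m$. Hence $\|(P_A)_{TT}\|=o(1)$.

The normalized dictionary therefore has restricted isometry constant $o(1)$. Each FR step is then a weak matching pursuit step with parameter $1/2$. The residual vanishes within $C_0m$ steps, and restricted isometry then forces all of $S\cap A$ to have been selected. ∎

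**Proof of (iii).** *The design.* Now $tf(t)>F(t)$ for some $t$. Choose $0<t_1<t_2$ and $v$ such that $f_-=\min_{[t_1,t_2]}f>0$ and
$$1/f_-<v<t_1/F(t_2).$$
Put $\bar t=(t_1+t_2)/2$. Choose $L>4$ so large that $\rho=1-4/L$ satisfies
$$t_1/\rho<\rho\bar t,\qquad H(\rho t_1)>0,\qquad t_1-\frac{2t_2}{\rho L}>vF(t_2/\rho).\tag{10}$$

Then fix a sufficiently small $\delta>0$. Let $\ker X$ be spanned by the vector with $z_j=L$ for $j\le\delta p$ and $z_j=1$ otherwise. Call these two kinds of indices *heavy* and *ordinary*.

We show that every inactive heavy index is selected in the first $s$ steps. There are $\{\delta(1-\eta)+o(1)\}p$ of them, so this suffices. Suppose instead that one survives.

*Ordinary points leave almost in order of magnitude.* For $k<s$, the surviving index gives $L|\theta_k|\le\tau_k$. Also $G_{k+1}\ge cp$, so all leverages are $O(1/p)$.

Let $l_k$ and $u_k$ be the lowest and highest undeleted ordinary values of $\beta_j$. Put
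$$R_k=\max(|l_k|,|u_k|),\qquad m_k=\theta_k-(l_k+u_k)/2 .$$
Ordinary points have equal leverage. So an ordinary deletion removes $l_k$ if $m_k>0$, and $u_k$ if $m_k<0$. At such a step $\tau_k\le(1+o(1))(R_k+|\theta_k|)$, whence $|\theta_k|\le2R_k/L$. It follows that
$$\text{a deleted ordinary point has magnitude at least }\rho R_k.\tag{11}$$

Let $k_1$ be the first step with $l_k>-t_2$, and $k_2$ the first with $l_k>-t_1$. By (11) and $H(\rho t_1)>0$, we have $k_2<s$ for small $\delta$. For $k_1\le k<k_2$, (11) also gives
$$R_k\le t_2/\rho+o(1),\qquad G_k/p\le F(t_2/\rho)+\delta L^2+o(1).$$

By (2) and (10), each deletion of a lowest point in this range raises $\theta_k$ by at least $v/p$. Since $\sum\tau_k^2\le Cp$, Cauchy–Schwarz shows that heavy deletions move $\theta_k$ by at most $CL\sqrt\delta$ in total absolute value.

*Deletion becomes one-sided.* Between steps $k_1$ and $k$, let $n_k$ count the deletions of lowest points. Let $\Xi_k$ be the total absolute movement of the fit due to heavy deletions. Define
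$$V_k=vn_k/p-(l_k-l_{k_1})/2-\Xi_k .$$
By the Glivenko–Cantelli theorem, $n_k/p\ge(1-\delta)f_-(l_k-l_{k_1})/2-o(1)$. Since $vf_->1$, there is $c_1>0$, independent of small $\delta$, such that
$$V_k\ge c_1(l_k-l_{k_1})-CL\sqrt\delta-o(1).$$

Let $k^*$ be the last minimizer of $V$ on $[k_1,k_2]$. As $V_{k_1}=0$, small $\delta$ ensures $l_{k^*}\le-\bar t$. In particular $k^*<k_2$. Only the deletion of a lowest point can increase $V$, so step $k^*$ is such a deletion, and $m_{k^*}\ge0$.

Until a highest point is deleted, we have
$$m_k\ge m_{k^*}+V_k-V_{k^*}>0\qquad(k^*<k\le k_2).$$
By induction, no highest point is deleted between $k^*$ and $k_2$.

*The contradiction.* Some ordinary point has its value in a fixed compact subinterval of $(t_1/\rho,\rho\bar t)$. By (11) it survives until $k^*$, and hence until $k_2$. But the deletion leading to $k_2$ removes a point of magnitude $t_1+o(1)$. This contradicts (11). ∎
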